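# Understanding When Late Learning Rate Decay Hurts: A Second Threshold at Depth Times Sample Size

Claude

*Autonomous unpublished manuscript*

## Abstract

Does decaying the learning rate later still help when the gradient noise is isotropic? Ren, Ma and Ying (2024) explain the benefit of late decay with the depth-$L$ model $\|w\|^{L-1}w^\top x$, whose training loss has an infinitely long, narrowing valley. They use isotropic noise to reach the valley and label noise to move along it. We leave the isotropic noise on and compute the test loss obtained by decaying at time $T$. With $d$ parameters and $n$ samples, its mean converges if $d<L(n-2)$, grows like $T^{(d-L(n-2))/2}$ if $L(n-2)<d<Ln$, and grows like $T^L$ if $d>Ln$. We find all leading constants, including those of the two boundary cases. In the proportional regime, the limiting test loss has a pole at $d/n=L$, in addition to the double descent pole at $d/n=1$. These results follow from exact large-time asymptotics for Langevin dynamics on a general class of homogeneous models. We also show that the exponential mixing asserted for the initial phase fails, and we determine the true rate of convergence to equilibrium.

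## 1 INTRODUCTION

The minimizers of an overparameterized training loss often form an unbounded manifold. Training with a large learning rate keeps moving along this manifold after the loss has stabilized, so the final model depends on when the learning rate is decayed. Ren et al. (2024) capture this with the model
$$x\mapsto\|w\|^{\gamma}w^\top x,\qquad L=\gamma+1,\tag{1.1}$$
where $L$ plays the role of depth. Its training loss has two features:

- The level sets are open, so noise can carry the parameter arbitrarily far.
- The level sets shrink as $\|w\|$ grows, so noise also pushes the parameter back toward flatter regions.

Their analysis has three phases. Phase I reaches the valley under isotropic noise. Phase II switches to label noise, which has no component along the valley, and drifts toward the minimum norm solution. Phase III is gradient flow after the decay. Because the noise model is switched, the two features above never compete, and the authors remark that under isotropic noise the motion along the valley might not mix.

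We ask which feature wins: **if the Phase I dynamics run until the decay, does the valley shrink fast enough to hold the parameter, and what test loss results?** The answer is governed by the number
$$\delta=d-Ln.$$
The thresholds and exponents do not depend on the learning rate, the labels or the initialization.

### 1.1 Contribution

- We determine the test loss after a decay at time $T\to\infty$ in all five regimes (Theorem 3.5). Where it converges, we find its small-noise limit in closed form (Theorem 3.6).
- For all regular homogeneous models, at any fixed noise level, we classify recurrence and give asymptotic equivalents for the moments of the norm and for the total variation distance to equilibrium (Theorems 3.1, 3.3 and 3.4).
- We show that Theorem 3.1 of Ren et al. (2024), on exponential mixing in the span of the data, fails for every $L\ge2$ (Proposition 3.2).

### 1.2 Related Works

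**Isotropic Noise in Overparameterized Models.** HaoChen et al. (2021) prove that the Gibbs measure of the quadratic diagonal network with zero labels has infinite mass, with probability at least 0.9, when $n\le d/3$. Fornasier et al. (2025) study both integrable and non-integrable Gibbs densities under Polyak–Łojasiewicz conditions. Li et al. (2022) and Larsson (2026) describe motion along the minimizers as the noise vanishes, and Larsson heuristically finds Bessel processes in a planar example. We keep the noise level fixed, locate the integrability threshold exactly, and compute the growth of the test loss on both sides of it.

**Diffusions in Narrowing Domains.** The closest probabilistic results concern reflected Brownian motion in rotationally symmetric horns. Pinsky (2009) classifies recurrence. Brešar et al. (2023) obtain the polynomial convergence rate up to factors $t^{\pm\varepsilon}$. For one-dimensional logarithmic potentials, Kessler and Barkai (2010) and Dechant et al. (2011) find anomalous moment growth, and the scaling profile in Appendix B agrees with theirs. We obtain exact equivalents for multidimensional potential valleys with no rotational symmetry and unbounded stiffness.

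**Techniques.** Correcting a test function to remove a fast variable is standard in averaging; Hairer (2009) uses it to study slow convergence. Deriving Bessel limits from moments goes back to Lamperti (1962). Our transience argument is the criterion of Lyons and Sullivan (1984). Conservation laws like the one in Appendix C appear in Wu et al. (2020) and Azulay et al. (2021).

## 2 MOTIVATING OBSERVATIONS

The two computations in this section are heuristic, and the proofs do not rely on them. Write $f(w)\in\mathbb R^n$ for the predictions on the training set, $y$ for the labels and $\eta$ for the learning rate.

### 2.1 Volume of the Valley

On the sphere of radius $r$, the valley has width $r^{1-L}$ in each of the $n$ directions constrained by the data. It has width $r$ in the other $d-n-1$ directions. Its cross-section is therefore of order $r^{\delta-1}$, as if the parameter space had dimension $\delta$. This dimension can be negative even though $d>n$.

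### 2.2 Intuitive Cause of the Radial Drift

By Itô's formula and homogeneity, $\|w\|^2$ has drift $\eta d-\frac{2L}{n}(f-y)^\top f$. Far from the origin, the residual $f-y$ equilibrates quickly, with mean zero and mean square $n^2\eta/2$. The averaged drift is then $\eta(d-Ln)$. Each parameter pushes outward by one unit, and each sample pulls inward by $L$ units.

## 3 THE MODEL UNDER ISOTROPIC NOISE

### 3.1 Model Settings

Let $d>n$, let $L=\gamma+1\ge2$ be real, and let $X\in\mathbb R^{d\times n}$ have full column rank. In model (1.1), set $\alpha=\|w\|^\gamma w$ and $f(w)=X^\top\alpha$. The training and test losses are
$$\hat{\mathcal L}(w)=\frac1{2n}\|f(w)-y\|^2,\qquad \mathcal L(w)=\frac12\|\alpha-\alpha^*\|^2 .$$
We allow any fixed labels $y\ne0$. The minimum norm interpolator is $\alpha^\dagger=X(X^\top X)^{-1}y$. The subscripts $X$ and $\perp$ denote projection onto the column space of $X$ and onto its orthogonal complement.

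Until the decay time $T$, the parameter follows the Phase I equation of Ren et al. (2024),
$$dw=-\nabla\hat{\mathcal L}(w)\,ds+\sqrt\eta\,dB(s),\qquad w(0)=w_0,\tag{3.1}$$
with arbitrary fixed $\eta>0$ and $w_0$. Afterward it follows gradient flow, as in their Phase III. We write
$$t=\eta T,\qquad \mu(dw)=e^{-2\hat{\mathcal L}(w)/\eta}\,dw,\qquad Z=\mu(\mathbb R^d),$$
and $\bar\mu=\mu/Z$ when $Z<\infty$. The notation $a\sim b$ means $a/b\to1$. Total variation distance is the supremum over events.

### 3.2 Regular Homogeneous Models

Our results on (3.1) use only the following structure.

**Definition 3.1.** A map $f:\mathbb R^d\to\mathbb R^n$ is a *regular model of depth $L\ge2$* if:

1. it is smooth away from $0$, and $f(cw)=c^Lf(w)$ for $c\ge0$;
2. the set $\Sigma=\{\theta:\|\theta\|=1,\ f(\theta)=0\}$ is nonempty, and $Df$ has rank $n$ on $\Sigma$.

Its *valley constant* is
$$S=(\pi n\eta)^{n/2}\int_\Sigma\det(Df\,Df^\top)^{-1/2}\,d\mathcal H^{d-n-1}.$$

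Model (1.1) is regular, with $S=(\pi n\eta)^{n/2}|\mathbb S^{d-n-1}|/\sqrt{\det X^\top X}$. So is the diagonal network $X^\top w^{\odot L}$, whenever $\Sigma\neq\emptyset$ and every $n$ rows of $X$ are independent, because a point of $\Sigma$ then has more than $n$ nonzero entries. For odd $L$, almost every $n$-tuple of homogeneous polynomials of degree $L$ is regular, by the Borsuk–Ulam and Sard theorems.

### 3.3 Main Results

#### 3.3.1 Phase I

We first decide whether there is an equilibrium to reach.

**Theorem 3.1.** *For a regular model, $Z<\infty$ if and only if $d<Ln$. The dynamics (3.1) are positive recurrent if $d<Ln$, null recurrent if $Ln\le d\le Ln+2$, and transient if $d>Ln+2$.*

One might expect the component $w_X$ to mix quickly in every case. It does not.

**Proposition 3.2.** *In model (1.1), there are two initializations for which the total variation distance between the laws of $w_X(T)$ is not $O(e^{-cT})$ for any $c>0$.*

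Thus Theorem 3.1 of Ren et al. (2024) fails even if its constants may depend on the initializations. Its proof treats $w_X$ as a Markov process. In the valley, however, $w_X=\alpha_X/\|w\|^\gamma$ with $\alpha_X$ of order one, so $w_X$ records the slow variable $\|w\|$. This does not affect their analysis of label noise near the minima manifold. The proofs are in Appendix A.

#### 3.3.2 Phase II

We next describe the extended phase at a constant learning rate.

**Theorem 3.3.** *For a regular model and any real $q\ge1$, we have $\mathbb E\|w(T)\|^{2q}\sim m_q(t)$ as $T\to\infty$, where*
$$m_q(t)=\begin{cases}
\int\|w\|^{2q}\,d\bar\mu, & \delta<-2q,\\[4pt]
\dfrac{S}{2Z}\log t, & \delta=-2q,\\[8pt]
\dfrac{S\,\Gamma(q+1)}{Z\,(2q+\delta)\,\Gamma(1-\delta/2)}\,(2t)^{q+\delta/2}, & -2q<\delta<0,\\[10pt]
\Gamma(q)\,(2t)^q/\log t, & \delta=0,\\[4pt]
\dfrac{\Gamma(q+\delta/2)}{\Gamma(\delta/2)}\,(2t)^q, & \delta>0.
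\end{cases}$$
*If $\delta>0$, then also $\|w(T)\|^2/t\to\chi^2_\delta$ in distribution.*

For $\delta\ge0$, even the leading constant is independent of the data. For $\delta<0$, the rate of convergence to equilibrium is as follows.

**Theorem 3.4.** *For a regular model with $d<Ln$,*
$$\big\|\mathrm{Law}(w(T))-\bar\mu\big\|_{\rm TV}\sim\frac{S}{Z\,|\delta|\,\Gamma(1+|\delta|/2)}\,(2\eta T)^{-(Ln-d)/2}.$$

Both theorems are proved in Appendix B.

#### 3.3.3 Phase III

We return to model (1.1). Let $\mathcal R_T$ be the test loss at the limit of gradient flow started from $w(T)$.

**Theorem 3.5.** *For each $T>0$, this limit almost surely exists and has zero training loss. As $T\to\infty$:*

1. *If $d<L(n-2)$, then $\mathbb E\mathcal R_T$ converges to a finite limit $\mathcal R_\infty(\eta)$ that does not depend on $w_0$.*
2. *If $d\ge L(n-2)$, then $\mathbb E\mathcal R_T\sim\frac12m_L(\eta T)\to\infty$.*
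3. *If $d<Ln$, then $\mathcal R_T$ converges in distribution. If $d\ge Ln$, it tends to infinity in probability. If $d>Ln$, then $2\mathcal R_T/(\eta T)^L\to(\chi^2_\delta)^L$ in distribution.*

| Number of parameters | Order of the mean test loss | Typical test loss |
|---|---|---|
| $d<L(n-2)$ | $1$ | bounded |
| $d=L(n-2)$ | $\log T$ | bounded |
| $L(n-2)<d<Ln$ | $T^{(d-L(n-2))/2}$ | bounded |
| $d=Ln$ | $T^L/\log T$ | diverges |
| $d>Ln$ | $T^L$ | of order $T^L$ |

In the first regime, late decay erases the initialization, however poor it was. It does not reach the minimum norm solution, even as the noise vanishes.

**Theorem 3.6.** *If $n<d<L(n-2)$, then*
$$\lim_{\eta\to0}\mathcal R_\infty(\eta)=\frac12\|\alpha^\dagger-\alpha^*\|^2+\frac{\|\alpha^\dagger\|^2}{2}\cdot\frac{L(d-n)}{L(n-2)-d}.\tag{3.2}$$
*Suppose further that $y=X^\top\alpha^*+\sigma\xi$, where $X$ and $\xi$ have independent standard Gaussian entries. Let $n\to\infty$ with $d/n\to\psi\in(1,L)$ and $\|\alpha^*\|$ fixed. Then the mean of (3.2) converges to*
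$$\frac{\|\alpha^*\|^2}{2}\,\frac{\psi-1}{\psi}\left(1+\frac{L}{L-\psi}\right)+\frac{\sigma^2}{2}\left(\frac1{\psi-1}+\frac{L}{L-\psi}\right).\tag{3.3}$$

**Remark 3.7.**

- The pole at $\psi=1$ is the familiar one of ridgeless regression (Hastie et al., 2022). The pole at $\psi=L$ is created by late decay and is present even with clean labels.
- With clean labels, (3.3) is $2+\psi/(L-\psi)$ times the test loss of the minimum norm solution. Greater depth brings this factor down toward $2$.

The proofs are in Appendix C.

## 4 DISCUSSIONS

The landscape alone does not decide whether late decay helps. Label noise uses the shrinkage of the valley to approach the minimum norm solution. Isotropic noise must also overcome the volume of the valley, and it does so exactly when $d<Ln$. Beyond this threshold, the longer the decay is postponed, the larger the eventual test loss, although the final training loss is always zero.

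Our results concern the continuous-time equation (3.1), with $T\to\infty$ taken first. A discretization with a fixed step can follow it only while the sharpness, of order $\|w\|^{2L-2}$, stays below the inverse step size. Isotropic noise describes Langevin training and added Gaussian noise more faithfully than minibatch noise. Finally, Definition 3.1 excludes most multilayer networks, whose zero sets are singular.

## A MISSING PROOFS FOR PHASE I

Throughout the appendices, write
$$r=\|w\|,\quad F=\frac{f}{\sqrt{n\eta}},\quad Y=\frac{y}{\sqrt{n\eta}},\quad z=F-Y,\quad J=DF,\quad \kappa=1-\frac\delta2 .$$
The process $w_t:=w(t/\eta)$ has semigroup $P_t$ and generator
$$\mathcal Ah=\tfrac12\Delta h-z^\top J\nabla h=\tfrac12e^{\|z\|^2}\operatorname{div}\big(e^{-\|z\|^2}\nabla h\big).$$
Its drift is locally Lipschitz, and it is reversible for $\mu=e^{-\|z\|^2}dw$. Homogeneity gives $Jw=LF$ and $\|F\|\le Cr^L$. Constants may depend on $f,y,\eta,w_0$ and on exponents, but not on $t$ or $w$.

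Define the *walls* of the valley as
$$D=\{r\le2\}\cup\{(1+\|F\|)^3>r^{L/2}\}.$$
On $D$ we have $e^{-\|z\|^2}\le C\exp(-cr^{L/3})$. Hence every polynomially bounded function is $\mu$-integrable on $D$.

**Lemma A.1.** *As $\rho\to\infty$, $\int_{r=\rho}e^{-\|z\|^2}d\mathcal H^{d-1}\sim S\rho^{\delta-1}$.*

*Proof.* On $\Sigma$ we have $J\theta=0$, so the restriction of $F$ to the unit sphere is a submersion near $\Sigma$. By compactness and the coarea formula, the image of surface measure under $F$ has a bounded continuous density $g$ on some ball $\|u\|<\varepsilon$, with $g(0)=\int_\Sigma\det(JJ^\top)^{-1/2}$. The integral in the lemma equals
$$\rho^{d-1}\Big[\int_{\|u\|<\varepsilon}e^{-\|\rho^Lu-Y\|^2}g(u)\,du+O\big(e^{-c\rho^{2L}}\big)\Big].$$
Substituting $v=\rho^Lu$ shows that this is asymptotic to $\pi^{n/2}g(0)\rho^{d-1-Ln}=S\rho^{\delta-1}$. ∎

**Lemma A.2.** *The process does not explode, and for every $k\ge0$,*
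$$\mathbb E(1+\|w_t\|^2)^k\le C_k(1+t)^k.\tag{A.1}$$
*Its transition density $p_t$ with respect to $\mu$ satisfies $\sup_{t\ge1,\,w}p_t(w_0,w)<\infty$ and $p_t(w_0,w)\to1/Z$, where $1/\infty=0$. Consequently,*
$$\mathbb Eh(w_t)\to\frac1Z\int h\,d\mu\qquad\text{for all }h\in L^1(\mu).\tag{A.2}$$

*Proof.* We have $\mathcal Ar^2=d-2Lz^\top F\le d+L\|Y\|^2/2$. Therefore $\mathcal A(1+r^2)^k\le C_k(1+r^2)^{k-1}$ for integers $k\ge1$. Localization and induction give non-explosion and (A.1) for integers, and Jensen's inequality gives the other $k$.

By local parabolic regularity and reversibility, $p_t$ is continuous, positive and symmetric, and it solves $\partial_tp=\mathcal Ap$ in each variable. Let $B$ be the unit ball around $w_0$. For $t\ge1$, the local parabolic Harnack inequality gives
$$p_t(w,w_0)\le C\inf_{x\in B}p_{t+1}(w,x)\le C/\mu(B),$$
with $C$ independent of $t$ and $w$.

In particular, $p_1(x,\cdot)\in L^2(\mu)$ for each $x$. By the spectral theorem, $P_t$ converges strongly in $L^2(\mu)$ to the projection onto the constants in $L^2(\mu)$. Hence
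$$p_t(w_0,w)=\langle p_1(w_0,\cdot),P_{t-2}\,p_1(w,\cdot)\rangle_\mu\to1/Z.$$
Dominated convergence gives (A.2). ∎

By (A.1), $\frac{d}{dt}\mathbb Eh(w_t)=\mathbb E\mathcal Ah(w_t)$ for every $C^2$ function $h$ with polynomially bounded derivatives.

We now modify $r^2$ so that its drift is nearly constant. Define
$$Q=\big(JJ^\top+2L\|F\|^2r^{-2}I\big)^{-1},\qquad V=r^2-L\,F^\top QF .$$
By regularity, $Q$ is smooth and positive definite for $w\ne0$. It is homogeneous of degree $2-2L$. Thus $V$ is homogeneous of degree $2$, and $r^2/2\le V\le r^2$. We keep this formula for $r\ge2$ and extend it to a smooth function $V\ge1$ on $\mathbb R^d$.

**Lemma A.3.** *Let $E=(1+\|F\|)^3r^{-L}$, so that $E\le r^{-L/2}$ outside $D$. For $r\ge2$,*
$$V=r^2(1+O(E)),\qquad\|\nabla V\|^2=4V(1+O(E)),\qquad\mathcal AV=\delta+O(E).$$
*Hence, for every real $k$,*
$$\mathcal AV^k=\big(2k(k-\kappa)+O(E)\big)V^{k-1}.\tag{A.3}$$

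*Proof.* Each derivative lowers the degree of homogeneity by one. Using $\|F\|\le Cr^L$, we find
$$\begin{aligned}
F^\top QF&=O(\|F\|\,r^{2-L}),\\
\nabla(F^\top QF)&=2J^\top QF+O(\|F\|^2r^{1-2L})=O(\|F\|\,r^{1-L}),\\
\tfrac12\Delta(F^\top QF)&=\operatorname{tr}(JJ^\top Q)+O(\|F\|\,r^{-L}),\\
JJ^\top Q&=I-2L\|F\|^2r^{-2}Q=I+O(\|F\|\,r^{-L}).
\end{aligned}$$
The first two lines give the first two claims. The last three give
$$\mathcal A(F^\top QF)=n-2z^\top F+O(E).$$
Since $\mathcal Ar^2=d-2Lz^\top F$, the terms in $z^\top F$ cancel in $\mathcal AV$, leaving $\delta+O(E)$. The chain rule yields (A.3), because $k\delta+2k(k-1)=2k(k-\kappa)$. ∎

Lemmas A.1 and A.3, together with the decay of $\mu$ on $D$, give the following estimates as $a\to\infty$:
$$\begin{aligned}
\int_{V\le a}V^q\,d\mu&=O(a^{q-\kappa+1})&&\text{if }q>\kappa-1,\\
\int_{V\le a}V^{\kappa-1}d\mu&\sim\frac S2\log a,\\
\mu(V>a)&\sim\frac S2\int_a^\infty x^{-\kappa}dx&&\text{if }\delta<0.
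\end{aligned}\tag{A.4}$$

**Lemma A.4.** *We have $\mathcal AV^\kappa\in L^1(\mu)$ and $\int\mathcal AV^\kappa\,d\mu=\kappa S$.*

*Proof.* Outside $D$, (A.3) gives $|\mathcal AV^\kappa|\le Cr^{-\delta-L/2}$, which is integrable by Lemma A.1. By the divergence theorem and homogeneity,
$$\int_{r\le\rho}\mathcal AV^\kappa\,d\mu=\frac\kappa\rho\int_{r=\rho}V^\kappa e^{-\|z\|^2}d\mathcal H^{d-1}=\kappa S\rho^{2\kappa+\delta-2}(1+o(1)).$$
The exponent of $\rho$ is zero. ∎

**Proof of Theorem 3.1.** Lemma A.1 shows that $Z<\infty$ exactly when $\delta<0$.

The diffusion is irreducible, so it is either recurrent or transient. It is recurrent if and only if there are compactly supported Lipschitz functions $0\le\zeta_j\le1$ with $\zeta_j\to1$ almost everywhere and $\int\|\nabla\zeta_j\|^2d\mu\to0$ (Fukushima et al., 2011, Theorem 1.6.3). When it is recurrent, it is positive recurrent exactly when $Z<\infty$.

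If $\delta\le2$, let $\zeta_j$ be $2-\log r/\log j$ clipped to $[0,1]$. Its energy is at most $C(\log j)^{-2}\int_j^{j^2}\rho^{\delta-3}d\rho$, which tends to zero.

If $\delta>2$, then $\kappa\neq0$, and $\|\nabla V^\kappa\|^2\le C(1+r)^{2-2\delta}$ is $\mu$-integrable. A sequence $\zeta_j$ as above would give
$$\kappa S=\lim_j\int\zeta_j\,\mathcal AV^\kappa\,d\mu=-\tfrac12\lim_j\int\nabla\zeta_j\cdot\nabla V^\kappa\,d\mu=0,$$
which is impossible. ∎

**Proof of Proposition 3.2.** Let $\nu_t^x$ be the law of $(w_t)_X$ started from $x$, and suppose the proposition is false. We first deduce that $\nu_t^{w_0}$ converges exponentially fast.

The sets
$$\big\{x:\|\nu^x_t-\nu_t^{w_0}\|_{\rm TV}\le je^{-t/j}\text{ for all }t\ge1\big\},\qquad j\in\mathbb N,$$
cover $\mathbb R^d$. They are closed by continuity of $p_t$ and Scheffé's lemma. By Baire's theorem, one of them contains a ball. Choose a smooth $g\ge0$ supported in this ball with $\int g\,d\mu=1$, and put $\nu_t=\int\nu_t^x\,g(x)\mu(dx)$.

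Let $0\le h\le1$ be a function of $w_X$. Reversibility and $\int\mathcal Ag\,d\mu=0$ give
$$\nu_t(h)-\nu_s(h)=\int_s^t\!\!\int\mathcal Ag(x)\,\big[P_uh(x)-P_uh(w_0)\big]\,\mu(dx)\,du .$$
The inner integral is $O(e^{-u/j})$, uniformly in $h$. So $\nu_t$, and with it $\nu_t^{w_0}$, converges exponentially fast in total variation to an absolutely continuous probability measure $\nu$.

Suppose $\delta\ge0$. Since $\|F\|\ge cr^\gamma\|w_X\|$, each set $\{\|w_X\|>\varepsilon\}$ has finite $\mu$-measure. By (A.2), $\nu$ is the point mass at $0$, a contradiction.

Suppose $\delta<0$. Then $\nu$ is the projection of $\bar\mu$. Let $A_t=\{\|w_X\|\le t^{-2\gamma}\}$. On $A_t\cap\{\|w_\perp\|\le t^2\}$, the function $F$ is bounded uniformly in $t\ge1$, so
$$\bar\mu(A_t)\ge c\,t^{2(d-n)-2\gamma n}=c\,t^{2\delta}.$$
On the other hand, the bound on $p_t$ and (A.1) give
$$\mathbb P(w_t\in A_t)\le C\,t^{(d-n)-2\gamma n}+\mathbb P(\|w_t\|>t)=o(t^{2\delta}).$$
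Thus $\|\nu_t^{w_0}-\nu\|_{\rm TV}\ge c\,t^{2\delta}$ for large $t$, again a contradiction. ∎

## B MISSING PROOFS FOR PHASE II

Write $V_t=V(w_t)$ and $M_q(t)=\mathbb EV_t^q$.

**Lemma B.1.** *Let $q\ge0$, and assume that $Z=\infty$ or $M_q(t)\to\infty$. If $h$ is polynomially bounded and $h/V^q\to a$ as $w\to\infty$ outside $D$, then $\mathbb Eh(w_t)=(a+o(1))M_q(t)$. In particular,*
$$M_{q+1}'(t)=\big(2(q+1)(q+1-\kappa)+o(1)\big)M_q(t).\tag{B.1}$$

*Proof.* For each $\varepsilon>0$, we have $|h-aV^q|\le\varepsilon V^q+h_\varepsilon$, where $h_\varepsilon$ is polynomially bounded and vanishes outside the union of $D$ and a ball. So $h_\varepsilon\in L^1(\mu)$. By (A.2), $\mathbb Eh_\varepsilon(w_t)$ stays bounded, and it tends to zero if $Z=\infty$. Since $M_q\ge1$, it is $o(M_q(t))$ under either assumption. Taking $h=\mathcal AV^{q+1}$ and using (A.3) gives (B.1). ∎

For $\delta<0$, we also need to know that $p_t(w_0,\cdot)$ is nearly constant on $\{V\ll t\}$. We use the following result.

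**Lemma B.2** (Hairer, 2021, Theorem 4.1; see also Douc et al., 2009). *Consider a diffusion with generator $\mathcal A$ and a positive continuous transition density. Suppose that $U\ge1$ is $C^2$, has compact sublevel sets, and satisfies $\mathcal AU\le C-cU^{1-1/k}$ for some $k>1$ and $c>0$. Then, for all $x,x'$ and $t\ge0$,*
$$\|P_t(x,\cdot)-P_t(x',\cdot)\|_{\rm TV}\le C'\,\frac{U(x)+U(x')}{(1+t)^{k}}.$$

This is the case $\varphi(u)=cu^{1-1/k}$ of the cited theorem. The assumption on the density supplies its small-set hypothesis.

**Lemma B.3.** *Let $\delta<0$ and $\max(1,\kappa-1)<k<\kappa$. For all $x$ and $t\ge2$,*
$$\|P_t(x,\cdot)-P_t(w_0,\cdot)\|_{\rm TV}+|p_t(w_0,x)-p_t(w_0,w_0)|\le C\,(V(x)/t)^k.$$

*Proof.* The drift of $V^k$ is negative far out in the valley, and we add a term to control it on the walls. Let $b=2k-3L$ and $H=\|F\|^3r^b$, with $H(0)=0$. This function is $C^2$ and homogeneous of degree $2k>2$. We compute
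$$F^\top J\nabla H=\|F\|\,r^b\big(3\|J^\top F\|^2+bL\|F\|^4r^{-2}\big).$$
The identity $Jw=LF$ implies $\|J^\top F\|^2\ge L^2\|F\|^4r^{-2}$. Since $b>-3L$, the bracket is at least
$$c\|J^\top F\|^2\ge c'F^\top Q^{-1}F\ge c''r^{2L-2}\|F\|^2.$$
Moreover, $|Y^\top J\nabla H|+|\Delta H|\le C(\|F\|^2+\|F\|)\,r^{b+2L-2}$. Hence, for $r\ge2$,
$$\mathcal AH\le(C-c\|F\|^3)\,r^{2k-2-L}.$$
By (A.3) and $k<\kappa$,
$$\mathcal AV^k\le-cV^{k-1}+C(1+\|F\|^3)\,r^{2k-2-L}.$$
For a large constant $\lambda$, the function $U=V^k+\lambda H$ therefore satisfies $\mathcal AU\le C-cV^{k-1}$ everywhere. Also $V^k\le U\le CV^k$. Lemma B.2 now gives the total variation bound.

For the density bound, apply Lemma B.2 at time $t-1$ to the bounded function $p_1(\cdot,w_0)$, and use the symmetry of $p_t$. ∎

### B.1 Proof of Theorem 3.3

If $\delta<-2q$, then $r^{2q}\in L^1(\mu)$ and (A.2) applies. In every other case $m_q(t)\to\infty$, so by Lemma B.1 it suffices to prove $M_q\sim m_q$.

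**The case $\delta>0$.** Starting from $M_0=1$, induction with (B.1) gives
$$M_j(t)\sim\delta(\delta+2)\cdots(\delta+2j-2)\,t^j,\qquad j\in\mathbb N.$$
These constants are the moments of $\chi^2_\delta$, and they determine its law. Thus $V_t/t\to\chi^2_\delta$ in distribution, with convergence of all positive moments. This gives $M_q\sim m_q$.

By (A.2), the probability that $w_t$ lies in $D$, or in any fixed ball, tends to zero. Hence $\|w_t\|^2/V_t\to1$ in probability, which proves the limit law.

**The moment of order $\kappa$ when $\delta\le0$.** We claim that
$$M_\kappa(t)\sim\frac{\kappa S}{Z}\,t\quad(\delta<0),\qquad M_\kappa(t)\sim\frac{2t}{\log t}\quad(\delta=0).\tag{B.2}$$
For $\delta<0$, Lemma A.4 and (A.2) give $M_\kappa'(t)\to\kappa S/Z$.

For $\delta=0$, we have $\kappa=1$, and Lemma A.3 gives $\mathcal A(V\log V)=2+O(E\log r)$ for $r\ge2$. Lemma B.1 with $q=0$ then yields $\mathbb E[V_t\log V_t]\sim2t$. Fix $\varepsilon\in(0,1)$. By (A.1), the event $V_t\notin[t^{1-\varepsilon},t^{1+\varepsilon}]$ contributes $o(t/\log t)$ to both $\mathbb EV_t$ and $\mathbb E[V_t\log V_t]$. On its complement, $|\log V_t/\log t-1|\le\varepsilon$. Letting $\varepsilon\to0$ proves (B.2).

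**The case $-2q<\delta\le0$.** Starting from (B.2), induction with (B.1) gives $M_{\kappa+j}(t)\sim c_jt^jM_\kappa(t)$ for integers $j\ge0$, where
$$c_0=1,\qquad c_j=\frac{2j(\kappa+j)}{j+1}\,c_{j-1}.$$
Let $\Xi$ have density $\frac1{2\kappa}\mathbb P(\chi^2_{2\kappa}>x)$ on $(0,\infty)$. For $s>-1$,
$$\mathbb E\,\Xi^s=\frac{2^s\,\Gamma(\kappa+s+1)}{(s+1)\,\Gamma(\kappa+1)},$$
which equals $c_j$ at $s=j$. The law of $\Xi$ has an exponential tail, so its moments determine it. We conclude that
$$V_t/t\to\Xi\ \text{ in distribution under the tilted laws }\ \frac{V_t^\kappa}{M_\kappa(t)}\,d\mathbb P.\tag{B.3}$$

Put $s=q-\kappa>-1$. The variables $(V_t/t)^s$ are uniformly integrable under the tilted laws as $t\to\infty$. For $s\ge0$, this follows from the higher moments. The case $s<0$ occurs only when $\delta<0$. There, the bound on $p_t$, (A.4) and (B.2) give
$$\limsup_{t\to\infty}\frac{\mathbb E[V_t^{\kappa+s};\,V_t\le\varepsilon t]}{t^sM_\kappa(t)}\le C\varepsilon^{s+1}.$$
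Therefore $M_q(t)\sim t^sM_\kappa(t)\,\mathbb E\,\Xi^s$. Substituting (B.2) and $s+1=q+\delta/2$ gives $m_q(t)$.

**The case $\delta=-2q$.** Here $q=\kappa-1$, and $\mathbb E[V_t^q;V_t>t]\le M_\kappa(t)/t=O(1)$. By Lemma B.3 and (A.4),
$$\mathbb E[V_t^q;V_t\le t]=p_t(w_0,w_0)\int_{V\le t}V^{\kappa-1}d\mu+O(1)\sim\frac S{2Z}\log t.\qquad∎$$

### B.2 Proof of Theorem 3.4

Fix $k$ as in Lemma B.3, so that $k>\kappa-1=-\delta/2$. Let $g_t=Zp_t(w_0,\cdot)$ and $A=\{V>\varepsilon t\}$. The total variation distance equals
$$\int(1-g_t)_+d\bar\mu=\big[\bar\mu(A)-\mathbb P(w_t\in A)\big]+\int_{A^c}(1-g_t)_+d\bar\mu+\int_A(g_t-1)_+d\bar\mu .$$

**First term.** Apply (B.3) to the bounded function $x^{-\kappa}\mathbf 1_{x>\varepsilon}$ and use (B.2). This gives
$$\mathbb P(w_t\in A)\sim\frac{S}{2Z}\,t^{\delta/2}\int_\varepsilon^\infty x^{-\kappa}\,\mathbb P(\chi^2_{2\kappa}>x)\,dx.$$
By (A.4), the first term is therefore asymptotic to
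$$\frac S{2Z}\,t^{\delta/2}\int_\varepsilon^\infty x^{-\kappa}\,\mathbb P(\chi^2_{2\kappa}\le x)\,dx .$$
As $\varepsilon\to0$, the integral increases to
$$\frac{\mathbb E(\chi^2_{2\kappa})^{1-\kappa}}{\kappa-1}=\frac{2^{1-\kappa}}{(\kappa-1)\Gamma(\kappa)}.$$
Since $\kappa-1=|\delta|/2$, this produces the constant in the theorem.

**Second term.** By Cauchy–Schwarz, $p_t(w_0,w_0)=\|p_{t/2}(w_0,\cdot)\|^2_{L^2(\mu)}\ge1/Z$. Lemma B.3 then gives $(1-g_t)_+\le C(V/t)^k$. By (A.4), the second term is at most $C\varepsilon^{k+\delta/2}t^{\delta/2}$ for large $t$.

**Third term.** Fix $s\ge1$. Since $(g_t-1)_+\le P_{t-s}(g_s-1)_+$, reversibility bounds the third term by $\int(g_s-1)_+\,P_{t-s}\mathbf 1_A\,d\bar\mu$. Lemma B.3 and Markov's inequality give
$$P_{t-s}\mathbf 1_A(x)\le\frac{M_\kappa(t-s)}{(\varepsilon t)^\kappa}+\frac{CV(x)^k}{(t-s)^k}.$$
So the third term is at most
$$C_\varepsilon\,t^{\delta/2}\int(g_s-1)_+d\bar\mu+C(t-s)^{-k}M_k(s).$$
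The integral tends to zero as $s\to\infty$, by Lemma A.2. Letting $t\to\infty$ and then $s\to\infty$ shows that the third term is $o(t^{\delta/2})$.

Finally, divide the sum of the three terms by $t^{\delta/2}$, let $t\to\infty$, and let $\varepsilon\to0$. ∎

## C MISSING PROOFS FOR PHASE III

In this appendix, $f$ is model (1.1). Put $\omega=1-L^{-2}$ and
$$u(w)=r^{-\gamma/L}w_\perp=\|\alpha\|^{-\omega}\alpha_\perp,\qquad u(0)=0.$$
Because $\omega<1$, the map $\beta\mapsto(\|\alpha^\dagger\|^2+\|\beta\|^2)^{-\omega/2}\beta$ is strictly increasing and unbounded along rays. It is thus a homeomorphism of the orthogonal complement of $X$. Its inverse $\Phi$ satisfies $\|\Phi(u)\|\sim\|u\|^{L^2}$ as $\|u\|\to\infty$.

**Lemma C.1.** *Gradient flow started from any $w$ with $w_\perp\ne0$ converges, and the limiting predictor is $\alpha^\dagger+\Phi(u(w))$.*

*Proof.* Let $g=\frac1nX(X^\top\alpha-y)$ and $\bar w=w/r$. The flow is $\dot w=-r^\gamma(I+\gamma\bar w\bar w^\top)g$. Since $g_\perp=0$,
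$$\dot w_\perp=-\gamma r^{\gamma-1}(\bar w^\top g)\,w_\perp,\qquad\dot r=-Lr^\gamma\,\bar w^\top g .$$
It follows that $u$ is conserved. In particular, $r\ge\|u\|^L>0$ along the flow, and
$$\|\nabla\hat{\mathcal L}\|^2\ge r^{2\gamma}\|g\|^2\ge c\hat{\mathcal L}.$$
Hence $\hat{\mathcal L}$ decays exponentially, and $\sqrt{\hat{\mathcal L}}$ decreases at rate at least $c'\|\dot w\|$. The trajectory therefore has finite length and converges to an interpolator $\alpha^\dagger+\beta$ with $\beta_X=0$. Conservation of $u$ forces $\beta=\Phi(u)$. ∎

**Proof of Theorem 3.5.** The law of $w(T)$ has a density, so Lemma C.1 applies almost surely. Thus $\mathcal R_T=R(w(T))$, where
$$R(w)=\tfrac12\|\alpha^\dagger+\Phi(u(w))-\alpha^*\|^2 .$$
The function $R$ is continuous. Since $\|u\|^{L^2}=r^L(\|w_\perp\|/r)^{L^2}$, we have
$$R\le C(1+r^{2L})=C(1+\|\alpha\|^2),\tag{C.1}$$
with $C$ independent of $\eta$. As $w\to\infty$ outside $D$, we have $\|w_X\|/r\le C\|F\|r^{-L}\to0$, and hence $R/V^L\to\frac12$.

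If $\delta<-2L$, then $R\in L^1(\mu)$, and (A.2) gives part 1 with $\mathcal R_\infty(\eta)=\int R\,d\bar\mu$. If $\delta\ge-2L$, then Lemma B.1 and $M_L\sim m_L$ give part 2.

For part 3, if $\delta<0$, the law of $w_t$ converges to $\bar\mu$. If $\delta\ge0$, then by (A.2), $w_t$ lies outside $D$ and outside any fixed ball with probability tending to one. So $V_t\to\infty$ and $2\mathcal R_T/V_t^L\to1$ in probability. For $\delta>0$, we conclude with $V_t/t\to\chi^2_\delta$. ∎

**Proof of Theorem 3.6.** The change of variables from $w$ to $\alpha$ gives $dw=L^{-1}\|\alpha\|^{d/L-d}d\alpha$. Write $\alpha_\perp=\|\alpha_X\|\tau$ and $m=n-d/L\in(2,n)$. Under $\bar\mu$, the pair $(\alpha_X,\tau)$ has density proportional to
$$\|\alpha_X\|^{-m}\exp\Big(-\frac{\|X^\top(\alpha_X-\alpha^\dagger)\|^2}{n\eta}\Big)\cdot(1+\|\tau\|^2)^{-(m+d-n)/2}.$$
So $\tau$ is independent of $\alpha_X$, and its law does not depend on $\eta$. It is the law of a standard Gaussian vector in $\mathbb R^{d-n}$ divided by an independent $\chi_m$ variable. Therefore
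$$\mathbb E\tau=0,\qquad\mathbb E\|\tau\|^2=\frac{d-n}{m-2}=\frac{L(d-n)}{L(n-2)-d}.$$

The weight $\|\alpha_X\|^{-m}$ is integrable near $0$, bounded away from $0$'s neighborhood, and positive and continuous at $\alpha^\dagger\ne0$. Hence $\alpha_X\to\alpha^\dagger$ in $L^2$ as $\eta\to0$. Using the same $\tau$ for all $\eta$, we obtain $\alpha\to\alpha^\dagger+\|\alpha^\dagger\|\tau$ in $L^2$.

As a function of $\alpha$, $R$ is continuous, has at most quadratic growth by (C.1), and equals the test loss on interpolators. Thus
$$\mathcal R_\infty(\eta)\to\tfrac12\,\mathbb E\big\|\alpha^\dagger+\|\alpha^\dagger\|\tau-\alpha^*\big\|^2,$$
which is (3.2).

For Gaussian data with $d>n+1$, rotation invariance and $\mathbb E\operatorname{tr}(X^\top X)^{-1}=n/(d-n-1)$ give
$$\mathbb E\|\alpha^\dagger\|^2=\frac nd\|\alpha^*\|^2+\frac{\sigma^2n}{d-n-1},\qquad \mathbb E\|\alpha^\dagger-\alpha^*\|^2=\frac{d-n}{d}\|\alpha^*\|^2+\frac{\sigma^2n}{d-n-1}.$$
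Substituting these into (3.2) and letting $d/n\to\psi$ gives (3.3). ∎
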